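# The oracle cost of directional Pareto stationarity for DC objectives with smooth first components

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiobjective double bundle method of Montonen and Joki uses a stopping procedure that upgrades Pareto criticality to weak Pareto stationarity. Such a point may still admit a direction along which every objective decreases. We determine the cost of excluding these directions for $k$ DC objectives in $n\ge k$ variables whose first DC components are differentiable. Let $\kappa\ge2$ be the ratio of the subgradient bound to the stopping tolerance. If $k/\kappa^2\to\infty$, the optimal number of oracle calls is $(k/\kappa^2)^{(1+o(1))(\kappa^2-1)}$, and blind random search attains it. If $k\to\infty$ and $k/\kappa^2\to0$, the optimal number is $2^{(1+o(1))k}$, provided that $n$ and $\ln\kappa$ are subexponential in $k$. It is attained by a deterministic bundle procedure that examines every subset of the objectives. The lower bounds allow randomization. They also apply to every method that returns a directionally stationary point, within the tolerance, no worse than its starting point.

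**Keywords:** Multiobjective optimization, Nonsmooth optimization, DC programming, Directional stationarity, Oracle complexity

## 1 Introduction

A descent method for multiobjective optimization improves all the objectives at once, and ideally it stops only when this is no longer possible. For smooth objectives, the existence of a common descent direction is decided by one convex subproblem. The question is harder when each objective is a difference of two convex functions (a DC function), since the common descent directions then form a nonconvex cone.

Montonen and Joki [16] proposed the multiobjective double bundle method (MDBDC) for such problems. Its distinctive feature is a stopping procedure, taken from [10], which aims at weak Pareto stationarity in the sense of Clarke instead of Pareto criticality. The bound stated for this procedure is $O((K/\delta)^4)$ iterations [16, Lemma 3.6], where $K$ is a Lipschitz constant and $\delta$ is the tolerance. It does not involve the number $k$ of objectives. The natural next step is directional stationarity, which excludes common descent altogether.

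Single-objective methods converging to directionally stationary points are available (see e.g. [6, 7, 17]). Oracle bounds are known for the Goldstein relaxation of Clarke stationarity [13, 14]. For explicitly given piecewise affine functions, testing directional stationarity is co-NP-hard [19], and refuting it is W[1]-hard with respect to the dimension [21]. A related cone covering problem is studied in [5]. These hardness results rest on complexity assumptions, and they do not determine how the cost depends on $k$ and $\delta$.

The aim of this paper is to determine this dependence, with the exact leading constant in the exponent. We assume that the first DC components are differentiable, $n\ge k$ and $\kappa=K/\delta\ge2$. For the optimal number $Q$ of oracle calls we prove that, as $k\to\infty$,

$$
\ln Q\sim\begin{cases}(\kappa^2-1)\ln(k/\kappa^2),&\text{if }\kappa^2/k\to0,\\ k\ln2,&\text{if }\kappa^2/k\to\infty\text{ and }n+\ln\kappa=2^{o(k)}.\end{cases}
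$$

The hard problems satisfy the assumptions A1 and A2 of [16]. Hence no redesign of the stopping procedure can deliver directional stationarity at polynomial cost. The base 2 requires objectives with different concave parts: with a common concave part, the base is below 1.62.

Several ingredients have predecessors. Random directions were used by Karnin et al. [11] to solve the furthest hyperplane problem in $k^{O(\kappa^2)}$ trials, and Section 4.1 sharpens their type of estimate. Hiding a random spike on a ball is familiar from the approximation of radii [4]. Hiding a solution at a vertex of a dual cyclic polytope appears, for another oracle, in [1], and neighborly polytopes are used in [12] to produce isolated holes in unions of convex sets. The upper bound theorem keeps such polytope constructions below the base 1.62, so Section 3.3 needs a different one. Enumerating subsets of reverse convex constraints goes back to Ueing [20] (see also [9]). Section 4.2 develops this idea for cones, with finite accuracy and without nondegeneracy assumptions.

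The paper is organized as follows. Section 2 formulates the problem. The lower bounds are proved in Section 3, and procedures attaining them are given in Section 4. Section 5 contains concluding remarks.

## 2 Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n}\ f_1(x),\dots,f_k(x),\tag{1}$$

where $f_i=p_i-q_i$ for $i\in I=\{1,\dots,k\}$, the functions $p_i,q_i:\mathbb R^n\to\mathbb R$ are convex, and each $p_i$ is differentiable. At a fixed point $x$, the Clarke subdifferential and the directional derivative of $f_i$ are

$$C_i=\nabla p_i(x)-\partial q_i(x)\quad\text{and}\quad\varphi_i(d)=f_i'(x;d)=\min_{\xi\in C_i}\xi^Td.\tag{2}$$

We assume that $\|\xi\|\le K$ for all $\xi\in C_i$ and $i\in I$.

The point $x$ is *weakly Pareto stationary* if $0\in\operatorname{conv}\bigcup_iC_i$. A vector $d$ is a *common descent direction* if $\varphi_i(d)<0$ for all $i\in I$. We call $x$ *directionally Pareto stationary with tolerance $\delta$*, or briefly *$\delta$-stationary*, if

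$$\max_{i\in I}\varphi_i(d)\ge-\delta\|d\|\quad\text{for all }d\in\mathbb R^n.$$

For example, the origin is weakly Pareto stationary for the objectives $-|x_1|$ and $-|x_2|$, although $(1,1)$ is a common descent direction.

An *oracle call* at a pair $(y,d)$ returns, for all $i\in I$, the values $p_i(y)$ and $q_i(y)$, the gradient $\nabla p_i(y)$, and a subgradient $\zeta_i\in\partial q_i(y)$ with $\zeta_i^Td=q_i'(y;d)$. This covers both the arbitrary and the directionally active subgradients used in [16]. In particular, a call at $(x,d)$ gives a minimizer in (2) for every $i$.

A *stopping procedure* must return either a common descent direction at $x$ or the correct declaration that $x$ is $\delta$-stationary. Put $\kappa=K/\delta$. We denote by $Q(n,k,\kappa)$ the least $N$ for which some randomized procedure with at most $N$ calls succeeds with probability at least $2/3$, for every problem and every valid oracle. Only oracle calls are counted. Clearly, $Q$ is nondecreasing in $\kappa$. Throughout the paper,

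$$\kappa\ge2\quad\text{and}\quad L=\ln(k/\kappa^2).$$

Next we recall some standard estimates (see e.g. [3]). Let $g$ be a standard Gaussian vector in $\mathbb R^s$ and $d$ a unit vector. Then

$$\frac{e^{-y^2/2}}{6y}\le\mathbb P(g^Td\ge y)\le\tfrac12e^{-y^2/2},\tag{3}$$

where the lower bound holds for $y\ge1$ and the upper bound for $y\ge0$. For $y\ge0$ and $0<\eta<1$,

$$\mathbb P(\|g\|>\sqrt s+y)\le e^{-y^2/2},\qquad\mathbb P(\|g\|^2<(1-\eta)s)\le e^{-\eta^2s/4}.\tag{4}$$

Šidák's inequality [18] states that $\mathbb P(|Y_i|\le c_i\text{ for all }i)\ge\prod_i\mathbb P(|Y_i|\le c_i)$ for centered jointly Gaussian variables $Y_i$. Thus, for $L\ge1$ and any vectors $u_1,\dots,u_k$,

$$\mathbb P\big(|u_i^Tg|\le\sqrt{2L}\,\|u_i\|\text{ for all }i\big)\ge(1-e^{-L})^k\ge e^{-2\kappa^2}.\tag{5}$$

We also need three classical results from discrete geometry.

**Theorem 2.1.** [15, Chapters 1, 5 and 10]

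*(i) (Net theorem) There is an absolute constant $c_0$ with the following property. For every Borel probability measure on a closed ball in $\mathbb R^s$ and every $\theta\in(0,1/2]$, some set of at most $c_0s\theta^{-1}\ln(1/\theta)$ points of the ball meets every closed halfspace of measure at least $\theta$.*

*(ii) (Centerpoint theorem) The convex hull of a finite nonempty set $F\subset\mathbb R^n$ contains a point $c$ such that every closed halfspace containing $c$ contains at least $|F|/(n+1)$ points of $F$.*

*(iii) (Upper bound theorem) A polytope with at most $k$ vertices has at most $2\max_j\binom{k-j}{j}\le2\cdot1.62^k$ facets.*

## 3 Lower bounds for guaranteeing directional stationarity

In this section, we construct problems without a common descent direction, in which such a direction can be opened by a change that is difficult to detect. We first give the general argument and then the two constructions.

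### 3.1 Hiding a descent direction

Given polytopes $C_1,\dots,C_k$ in the ball of radius $K$ about the origin, define $\varphi_i(d)=\min_{\xi\in C_i}\xi^Td$ and

$$f_i(y)=\tfrac12\|y\|^2-q_i(y),\qquad q_i=-\varphi_i.\tag{6}$$

Then (2) holds at $x=0$. All subdifferentials are polytopes and the level sets are compact, so the assumptions A1 and A2 of [16] are valid.

A *hiding family with probability $\theta$* consists of such polytopes $C_i^0$ and $C_i^w\supseteq C_i^0$, indexed by a random parameter $w$, with the following properties:

- **H1:** $\max_i\varphi_i^0(d)\ge0$ for all $d$.
- **H2:** For every $w$, some unit vector $d$ satisfies $\max_i\varphi_i^w(d)<-\delta$.
- **H3:** Every fixed $d$ exposes $w$ with probability at most $\theta$. Here $d$ *exposes* $w$ if $\varphi_i^w(d)<\varphi_i^0(d)$ for some $i$.

These properties are preserved when we repeat objectives or add variables on which the functions $\varphi_i$ do not depend.

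**Lemma 3.1.** *If a hiding family with probability $\theta$ exists, then $Q(n,k,\kappa)\ge1/(3\theta)$. The same number of calls is needed by every method for the problems (6) that, with probability at least $2/3$, returns a $\delta$-stationary point $x^*$ with $f_i(x^*)\le f_i(0)$ for all $i\in I$.*

*Proof.* An answer to a call $(y,d)$ amounts to choosing, for each $i$, a vector $\xi\in C_i$ that minimizes $(\xi^Ty,\xi^Td)$ lexicographically. Fix an oracle for the base problem $C^0$. Let the oracle for $C^w$ give the base answer whenever that answer is valid.

If it is not valid, then some $\xi\in C_i^w$ is lexicographically better than every vertex of $C_i^0$. Hence $y+d/l$ exposes $w$ for all large integers $l$. By H3 and Fatou's lemma, this has probability at most $\theta$ for each fixed call.

Run a procedure with at most $N$ calls on the base problem. By H1, it declares stationarity with probability at least $2/3$. The run is independent of $w$, so with probability at least $1-N\theta$ it is also the run on $C^w$. By H2, the declaration is wrong for $C^w$. Therefore $2/3-N\theta\le1/3$.

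For the second claim, H1 gives $\max_if_i(y)\ge\frac12\|y\|^2$ in the base problem. Thus the only correct output there is $x^*=0$. This output is wrong for every $C^w$, and the same argument applies. □

By H1 and separation, $0\in\operatorname{conv}\bigcup_iC_i^0$. Thus the origin is weakly Pareto stationary in every problem of a hiding family.

### 3.2 Coarse tolerance

In this subsection, $L$ exceeds a sufficiently large absolute constant. We set

$$s=\lceil\kappa^2L^3\rceil,\qquad z=\sqrt{2L-12\ln L},\qquad a=\frac{z}{\sqrt s+2z}.$$

Then $s\le k$. Since $z/\sqrt s\le\sqrt2/(\kappa L)\le1/L$, we have

$$a\le1/L\quad\text{and}\quad a\sqrt s\ge(1-2/L)z.\tag{7}$$

**Lemma 3.2.** *There are vectors $u_1,\dots,u_k$ in the unit ball of $\mathbb R^s$ such that $\max_iu_i^Td\ge a\|d\|$ for all $d\in\mathbb R^s$.*

*Proof.* Consider the Gaussian measure conditioned on $\|g\|\le\sqrt s+2z$. By (3) and (4), each halfspace $\{g\mid g^Td\ge z\}$ with $\|d\|=1$ has measure at least

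$$\frac{e^{-z^2/2}}{6z}-e^{-2z^2}\ge L^5e^{-L}.$$

By Theorem 2.1 (i), these halfspaces are all met by a set of at most $c_0se^LL^{-4}\le2c_0k/L\le k$ points of the ball. Divide the points by $\sqrt s+2z$, and repeat some of them if necessary. □

**Theorem 3.3.** *There are absolute constants $L_0$ and $c_1$ such that, for $n\ge k$ and $L\ge L_0$,*

$$\ln Q(n,k,\kappa)\ge(\kappa^2-1)L-c_1\kappa^2\ln L.$$

*The same bound holds for the methods described in Lemma 3.1.*

*Proof.* By scaling, it suffices to construct a hiding family in $\mathbb R^s$ with $K=1$ and $\delta=1/\kappa$. Let $G$ be the event that $|u_i^Tg|\le\sqrt{2L}$ for all $i$ and $\|g\|^2\ge(1-1/L)s$. By (4) and (5),

$$\mathbb P(G)\ge e^{-2\kappa^2}-e^{-\kappa^2L/4}\ge e^{-3\kappa^2}.$$

Let $w=g/\|g\|$, where $g$ is conditioned on $G$. Then

$$|u_i^Tw|\le\frac2{\kappa L}\le\frac1L\quad\text{for all }i\in I.\tag{8}$$

Define $\beta>0$ and $\alpha$ by

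$$\frac{\beta}{\sqrt{1+\beta^2}}=\frac{1+4/L}{\kappa},\qquad\alpha=\frac1{(1+1/L)\sqrt{1+\beta^2}}.$$

Choose a polytope $P$ that contains the ball of radius $(1-1/L)a$ and is contained in the ball of radius $a$, both centered at the origin. Put

$$C_i^0=\alpha(u_i-P),\qquad C_i^w=\alpha\big(u_i-\operatorname{conv}(P\cup\{\beta w\})\big).$$

These sets lie in the unit ball. Indeed, (7) gives $\|u_i-y\|\le1+1/L$ for $y\in P$, and (8) gives $\|u_i-\beta w\|^2\le(1+\beta^2)(1+1/L)$.

Property H1 follows from Lemma 3.2. Since $\beta\ge1/\kappa$, (8) yields

$$\varphi_i^w(w)\le\alpha(u_i^Tw-\beta)\le-\frac{(1+4/L)(1-2/L)}{\kappa(1+1/L)}<-\frac1\kappa,$$

which is H2.

If a unit vector $d$ exposes $w$, then $\beta w^Td>(1-1/L)a$. By (7) and the definition of $G$, this implies $g^Td\ge(1-4/L)z/\beta$. Hence H3 holds with

$$\theta=\exp\Big(3\kappa^2-\frac{(1-4/L)^2z^2}{2\beta^2}\Big).$$

Finally, $\beta^{-2}=\kappa^2(1+4/L)^{-2}-1\ge\kappa^2-1-8\kappa^2/L$, and therefore

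$$\ln(1/\theta)\ge(1-8/L)(L-6\ln L)(\kappa^2-1-8\kappa^2/L)-3\kappa^2.$$

The right-hand side is $(\kappa^2-1)L-O(\kappa^2\ln L)$, and Lemma 3.1 completes the proof. □

### 3.3 Fine tolerance

We now build a block of $2r+2$ objectives with nearly $4^r$ hiding places. The variables are the coefficients of a polynomial, and a hiding place is specified by the monomials that dominate at widely separated arguments, as in a Newton polygon. Many blocks are then joined by an error-correcting code, which keeps the descent rate of order $K/\sqrt k$.

Fix an integer $r\ge2$. For a word $\sigma\in\{0,\dots,r\}^r$ and $v=1,\dots,r$, put

$$c_v=r^3+v,\qquad A_v(\sigma)=\sum_{l=1}^vc_l\sigma_l,\qquad A_0(\sigma)=0.$$

Since $\sum_vv\sigma_v<r^3$, the number $A_r(\sigma)$ determines $\sum_v\sigma_v$ and takes at most $2r^5$ values. There are $\binom{2r}r\ge4^r/(3r)$ nondecreasing words. Thus we can choose a set $W$ of nondecreasing words with a common value $A_r(\sigma)=A^*$ and

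$$|W|\ge4^r/(6r^6).\tag{9}$$

**Lemma 3.4.** *Let $\sigma\in W$, and let $\tau\ne\sigma$ be any word with $A_r(\tau)\ge A^*$. Then $A_v(\tau)\ge A_v(\sigma)+1$ for some $v$.*

*Proof.* Otherwise $A_v(\tau)\le A_v(\sigma)$ for all $v$, with equality for $v=r$. Consequently $\sum_v\tau_v=\sum_v\sigma_v$. For every word, summation by parts gives

$$\sum_{v=1}^r\sigma_v=\sum_{v=1}^{r-1}\Big(\frac1{c_v}-\frac1{c_{v+1}}\Big)A_v(\sigma)+\frac{A_r(\sigma)}{c_r}.$$

All the coefficients are positive. Hence $A_v(\tau)=A_v(\sigma)$ for all $v$, which means that $\tau=\sigma$. □

Set $T=8r^27^r$, $e_0=0$, $e_v=c_1+\dots+c_v$ and $\lambda_v=T^{e_v}$. With $x=(x_0,\dots,x_r)\in\mathbb R^{r+1}$ we associate the polynomial $X(\lambda)=\sum_jx_j\lambda^j$. The *block functions* are the $r+1$ functions $-x_j$ and

$$
\begin{aligned}
\psi_0(x)&=X(1)-4T^{-A^*}X(\lambda_r),\\
\psi_v(x)&=\min_{0\le j\le r}\big\{\lambda_{v-1}^{-j}X(\lambda_{v-1})+\lambda_v^{-j}X(\lambda_v)-7x_j\big\},\quad v=1,\dots,r.
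\end{aligned}
$$

Each of these $2r+2$ functions is a minimum of linear forms in $x$. Let $U$ be the set where all of them are negative. For $\sigma\in W$, define the linear form

$$\ell_\sigma(x)=\sum_{v=1}^rT^{-A_v(\sigma)}X(\lambda_v)-(3r+1)X(1).$$

**Lemma 3.5.** *The following properties hold:*

*(i) For every $\sigma\in W$, there is $x^\sigma\in U$ with coordinate sum 1 and $\ell_\sigma(x^\sigma)<0$.*

*(ii) If $x\in U$ and $\sigma,\sigma'\in W$, then $\ell_\sigma(x)+\ell_{\sigma'}(x)\ge-(6r+2)X(1)$. If in addition $\sigma\neq\sigma'$, then $\ell_\sigma(x)+\ell_{\sigma'}(x)\ge(8r^2-6r-2)X(1)$.*

*Proof.* (i) Write $A_v=A_v(\sigma)$ and $\mu_j=\min_{0\le v\le r}(A_v-je_v)$. Put $x_j=T^{\mu_j}$ if the letter $j$ occurs in $\sigma$, and $x_j=T^{\mu_j-1}$ otherwise.

The sequence $A_v-je_v$ has increments $c_v(\sigma_v-j)$, and $\sigma$ is nondecreasing. Thus, if $j$ occurs in $\sigma$, the minimum is attained exactly at those $v$ for which $j=\sigma_v$ or $j=\sigma_{v+1}$. All exponents are integers. Therefore one or two terms of $X(\lambda_v)$ equal $T^{A_v}$, and the others are at most $T^{A_v-1}$. Since $T\ge r+1$,

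$$T^{A_v}\le X(\lambda_v)\le3T^{A_v}\quad\text{for }v=0,\dots,r.$$

For $j=\sigma_v$, we have $x_j\lambda_{v-1}^j=T^{A_{v-1}}$ and $x_j\lambda_v^j=T^{A_v}$. Hence $\psi_v(x)\le6x_j-7x_j<0$. Moreover, $\psi_0(x)\le3-4<0$ and $\ell_\sigma(x)\le3r-(3r+1)<0$. We take $x^\sigma=x/X(1)$.

(ii) Let $\tau_v$ be a minimizing index in $\psi_v(x)$. All coordinates of $x$ are positive, so for $j=\tau_v$ and $l\in\{v-1,v\}$ we have $x_j\lambda_l^j\le X(\lambda_l)<7x_j\lambda_l^j$. Thus $X(\lambda_v)/X(\lambda_{v-1})$ is within a factor 7 of $T^{c_v\tau_v}$, and multiplication gives

$$7^{-r}T^{A_v(\tau)}\le X(\lambda_v)/X(1)\le7^rT^{A_v(\tau)}.\tag{10}$$

Since $\psi_0(x)<0$, we obtain $T^{A^*-A_r(\tau)}<4\cdot7^r\le T$, and so $A_r(\tau)\ge A^*$.

Positivity of $x$ gives $\ell_\sigma(x)\ge-(3r+1)X(1)$ for every $\sigma\in W$. If $\sigma\ne\tau$, then by Lemma 3.4 and (10) one term of the sum in $\ell_\sigma(x)$ is at least $7^{-r}TX(1)=8r^2X(1)$. At least one of two distinct words differs from $\tau$, and both claims follow. □

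**Theorem 3.6.** *For every $\gamma\in(0,1)$ there are constants $k_\gamma$ and $M_\gamma$ such that*

$$Q(n,k,\kappa)\ge(2-\gamma)^k\quad\text{whenever }n\ge k\ge k_\gamma\text{ and }\kappa\ge M_\gamma\sqrt k.$$

*The same bound holds for the methods described in Lemma 3.1.*

*Proof.* By (9), we can fix $r$ so large that

$$\big(|W|^{1-1/r}/2\big)^{1/(2r+2)}>2-\gamma.$$

Let $t=\lfloor(k-1)/(2r+2)\rfloor$. Choose a maximal set $\mathcal W\subseteq W^t$ in which any two elements differ in at least $t/r$ positions. At most $2^t|W|^{t/r}$ elements of $W^t$ differ from a given one in fewer than $t/r$ positions. Hence, for large $k$,

$$|\mathcal W|\ge\big(|W|^{1-1/r}/2\big)^t\ge3(2-\gamma)^k.$$

We work in the Euclidean subspace

$$V=\{(x^1,\dots,x^t)\in(\mathbb R^{r+1})^t\mid X^1(1)=\dots=X^t(1)\},$$

whose dimension is $tr+1\le n$. For $i<k$, the functions $\varphi_i^0=\varphi_i^w$ are the block functions of $x^1,\dots,x^t$, with repetitions if necessary. For $w=(\sigma^1,\dots,\sigma^t)\in\mathcal W$, put $\Lambda_w(x)=t^{-1/2}\sum_b\ell_{\sigma^b}(x^b)$ and define

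$$\varphi_k^0=\min_{w'\ne w''}\tfrac12(\Lambda_{w'}+\Lambda_{w''}),\qquad\varphi_k^w=\min\{\varphi_k^0,\Lambda_w\},$$

where $w'$ and $w''$ range over $\mathcal W$. The polytopes are the convex hulls of the gradients, in $V$, of the linear forms involved. The parameter $w$ is uniform on $\mathcal W$.

Suppose that $\varphi_i^0(x)<0$ for all $i<k$. Then every $x^b$ lies in $U$. For $w'\ne w''$, Lemma 3.5 (ii) gives

$$\sqrt t\,\big(\Lambda_{w'}(x)+\Lambda_{w''}(x)\big)\ge\Big(\frac tr\,8r^2-t(6r+2)\Big)X^1(1)\ge0.$$

This proves H1.

A vector $x$ exposes $w$ only if $\Lambda_w(x)<\varphi_k^0(x)$. This cannot hold for two different parameters, since averaging would contradict the definition of $\varphi_k^0$. Thus H3 holds with $\theta=1/|\mathcal W|$.

Let $\Gamma$ bound the gradient norms of all linear forms in one block, including the forms $\ell_\sigma$. Then $\Gamma$ also bounds all the gradient norms in $V$. By Lemma 3.5 (i), there is $\nu>0$ such that $\ell_\sigma$ and all block functions are at most $-\nu$ at $x^\sigma$, for every $\sigma\in W$. Both constants depend only on $r$.

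The vector $(x^{\sigma^1},\dots,x^{\sigma^t})\in V$ has norm at most $\sqrt t$, and every $\varphi_i^w$ is at most $-\nu$ there. After multiplying all the functions by $K/\Gamma$, we obtain H2 whenever $\kappa>\Gamma\sqrt t/\nu$. Since $t<k$, we may take $M_\gamma=\Gamma/\nu$, and Lemma 3.1 applies. □

## 4 Stopping procedures attaining the bounds

In this section, we show that neither lower bound can be improved in its leading term.

### 4.1 Random search

The first procedure calls the oracle at $(x,g)$ for independent standard Gaussian directions $g$. It returns the first common descent direction found, and declares $\delta$-stationarity if its budget is exhausted.

**Theorem 4.1.** *For all $n$ and $L\ge1$, we have $Q(n,k,\kappa)\le\big\lceil17\kappa\sqrt L\,e^{(\kappa^2-1)L+2\kappa^2}\big\rceil$.*

*Proof.* The procedure can fail only if $x$ is not $\delta$-stationary. In that case, there are a unit vector $d^*$ and vectors $\xi_i^*\in C_i$ with

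$$(\xi_i^*)^Td^*<-\delta\quad\text{for all }i\in I.\tag{11}$$

The component $u_i$ of $\xi_i^*$ orthogonal to $d^*$ has norm at most $\delta\sqrt{\kappa^2-1}$. Hence $(\xi_i^*)^Tg<0$ for all $i$ whenever

$$g^Td^*\ge\sqrt{2L(\kappa^2-1)}\quad\text{and}\quad|u_i^Tg|\le\sqrt{2L}\,\|u_i\|\text{ for all }i.$$

These two events are independent. By (3) and (5), they occur together with probability at least $\theta=e^{-(\kappa^2-1)L-2\kappa^2}/(6\kappa\sqrt{2L})$. After $\lceil2/\theta\rceil$ trials, the failure probability is at most $e^{-2}<1/3$. □

### 4.2 Bundle procedure

The second procedure keeps one bundle for each objective and treats one convex feasibility problem for each subset of the objectives. We initialize the bundles by the greedy construction of Betke and Henk [2].

**Lemma 4.2.** *For each $i\in I$, $2n$ calls suffice to find points $y_j^\pm\in C_i$, $j=1,\dots,n$, with the following property. If $b_i$ is their average and $v_{i,j}=y_j^+-y_j^-$, then every $\xi\in C_i$ can be written as $\xi=b_i+\sum_j\beta_jv_{i,j}$ with $\|\beta\|_1\le2^n$.*

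*Proof.* We omit the index $i$. At step $j$, choose $u_j\ne0$ orthogonal to the previously defined vectors $w_1,\dots,w_{j-1}$. Let $y_j^+$ maximize and $y_j^-$ minimize $u_j^T\xi$ over $C$. Call $j$ *flat* if $u_j^Tv_j=0$. Put $w_j=u_j$ for flat $j$ and $w_j=v_j$ otherwise.

The matrix $(u_j^Tw_l)$ is triangular with a positive diagonal, so we can write $\xi-b=\sum_l\beta_lw_l$. If $j$ is flat, then $u_j$ is orthogonal to $C-C$ and to every $w_l$ with $l\ne j$. Thus $\beta_j=0$. If $j$ is not flat, then $|u_j^T(\xi-b)|$ and all $|u_j^Tv_l|$ are at most $u_j^Tv_j$. Thus $|\beta_j|\le1+\sum_{l>j}|\beta_l|$. Backward induction gives $\|\beta\|_1\le2^n-1$. □

Let $Y_i$ consist of these $2n$ points. For $\xi\in C_i$ and $\rho\in[0,1/2]$, write $\xi^\rho=(1-\rho)\xi+\rho b_i\in C_i$. Suppose that $(y^\rho)^Td\ge0$ for all $y\in Y_i$. These $2n$ nonnegative numbers have mean $b_i^Td$, and so

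$$b_i^Td\ge0\quad\text{and}\quad|v_{i,j}^Td|\le4n\,b_i^Td\quad\text{for all }j.\tag{12}$$

In particular, for such $d$ the equality $b_i^Td=0$ implies that $d$ is orthogonal to $C_i$.

For a nonempty $S\subseteq I$ and a family $E=(E_i)$ with $Y_i\subseteq E_i\subseteq C_i$, define the convex set

$$D_S(E,\rho)=\Big\{d\ \Big|\ \sum_{i\in S}b_i^Td=1,\ (\xi^\rho)^Td\ge0\text{ for all }\xi\in E_i,\ i\in S\Big\}.$$

It shrinks when the sets $E_i$ grow. By (12), it grows with $\rho$. We denote by $B_i$ the bundle consisting of $Y_i$ and all vectors of $C_i$ obtained from the oracle so far.

**Lemma 4.3.** *Let $0\le\rho<\rho+\eta\le1/2$. With $O(n^2k(n+\ln(1/\eta)))$ calls, one can establish either $D_S(B,\rho)=\emptyset$ for the enlarged bundles, or $D_S(C,\rho+\eta)\ne\emptyset$.*

*Proof.* We give each $d\in D_S(B,\rho)$ a label. For each $i\in S$, the label records either that $b_i^Td=0$, or the cell of a grid of mesh $h=2^{-n}\eta$ containing

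$$\pi_i(d)=\big(v_{i,j}^Td/b_i^Td\big)_{j=1}^n.$$

By (12), there are at most $(8n/h+3)^{nk}$ labels.

While $D_S(B,\rho)$ is nonempty, choose one of its points for each label that occurs. Let $c$ be a centerpoint of the chosen points, and call the oracle at $(x,c)$. If the minimizers $\xi_i$ satisfy $(\xi_i^{\rho+\eta})^Tc\ge0$ for all $i\in S$, then $c\in D_S(C,\rho+\eta)$ and we stop.

Otherwise, take $i\in S$ with $(\xi_i^{\rho+\eta})^Tc<0$. At least a fraction $1/(n+1)$ of the chosen points $d$ satisfy $(\xi_i^{\rho+\eta})^Td<0$. Such a point is not orthogonal to $C_i$, so $b_i^Td>0$. With the coefficients $\beta$ of $\xi_i$ from Lemma 4.2, we get

$$1+(1-\rho-\eta)\beta^T\pi_i(d)<0.$$

Thus $\beta^T\pi_i(d)<-1$, and $1+(1-\rho)\beta^T\pi_i(d)<-\eta$.

If $d'$ has the same label as $d$, then $|\beta^T(\pi_i(d')-\pi_i(d))|\le2^nh=\eta$. Hence $(\xi_i^\rho)^Td'<0$, and inserting $\xi_i$ into $B_i$ removes the whole label. The process therefore ends within $1+(n+1)nk\ln(8n/h+3)$ calls. □

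The test in Lemma 4.3 leaves a gap between two levels of shrinking. The following algorithm uses more levels than there are subsets, so that one level avoids all the gaps.

---

**Algorithm 1** Guaranteeing directional Pareto stationarity

**Data:** The point $x$ and the ratio $\kappa$.

**Step 0.** *(Initialization)* Compute $Y_i$ and set $B_i=Y_i$ for all $i\in I$. Set $\eta=2^{-k}/(2\kappa)$ and $\rho_l=l\eta$ for $l=0,\dots,2^k$.

**Step 1.** *(Subsets)* For each nonempty $S\subseteq I$, start from $l^-=-1$ and $l^+=2^k$. While $l^+-l^->1$, apply Lemma 4.3 with $\rho=\rho_l$, where $l=\lfloor(l^-+l^+)/2\rfloor$. Set $l^-=l$ if the outcome is emptiness, and $l^+=l$ otherwise. At the end, put $l_S=l^+$.

**Step 2.** *(Level)* Choose $l\in\{0,\dots,2^k\}$ different from every $l_S$, and set $\rho=\rho_l$.

**Step 3.** *(Direction)* Return a vector $d$ with $\min_{\xi\in B_i}(\xi^\rho)^Td<0$ for all $i\in I$, if one exists. Otherwise, declare that $x$ is $\delta$-stationary.

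---

**Theorem 4.4.** *Algorithm 1 is a correct deterministic stopping procedure. Consequently, for all $n$ and $k$,*

$$Q(n,k,\kappa)=O\big(2^kk^2n^2(n+k+\ln\kappa)\big).$$

*Proof.* Step 0 uses $2nk$ calls, and Step 1 applies Lemma 4.3 at most $k+1$ times for each subset. Step 3 consists of finitely many linear feasibility problems and uses no calls. This gives the bound. A returned vector is a common descent direction, since $\xi^\rho\in C_i$.

It remains to show that a vector is returned when $x$ is not $\delta$-stationary. By monotonicity, $D_S(B,\rho_l)=\emptyset$ for $l<l_S$ and $D_S(C,\rho_l)\ne\emptyset$ for $l>l_S$. Take $d^*$ and $\xi_i^*$ as in (11), and put $E_i=B_i\cup\{\xi_i^*\}$. By Step 2, for every $S$ the sets $D_S(B,\rho)$ and $D_S(E,\rho)$ are both empty or both nonempty.

We argue as in the proof of the nerve theorem. Let $\Sigma$ be the unit sphere of $\mathbb R^n$. For $F\in\{B,E\}$, define

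$$Z_i(F)=\{d\in\Sigma\mid(\xi^\rho)^Td\ge0\text{ for all }\xi\in F_i\},\qquad Z_S(F)=\bigcap_{i\in S}Z_i(F).$$

If $D_S(F,\rho)=\emptyset$, then (12) shows that $Z_S(F)$ consists exactly of the unit vectors orthogonal to all $C_i$, $i\in S$. This set does not depend on $F$. If instead $d_0\in D_S(F,\rho)$, then $(1-\tau)d+\tau d_0\ne0$ for all $d\in Z_S(F)$ and $\tau\in[0,1]$, because its inner product with $\sum_{i\in S}b_i$ is at least $\tau$. Normalizing this homotopy shows that $Z_S(F)$ is contractible. In both cases, the inclusion $Z_S(E)\subseteq Z_S(B)$ induces isomorphisms in homology.

All these sets are subcomplexes of one triangulation of $\Sigma$, since only finitely many hyperplanes are involved. Induction on the number of sets, using the Mayer–Vietoris sequence and the five lemma [8, Chapter 2], shows that the inclusion

$$\bigcup_{i\in I}Z_i(E)\subseteq\bigcup_{i\in I}Z_i(B)\tag{13}$$

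also induces isomorphisms in homology.

Since $\rho\le1/(2\kappa)$, we have $((\xi_i^*)^\rho)^Td^*<-\delta/2+\rho K\le0$ for all $i$. Thus the left-hand side of (13) lies in the contractible set $\Sigma\setminus\{d^*\}$. A sphere does not have the homology of a point, so the right-hand side cannot be all of $\Sigma$. Any unit vector outside it qualifies in Step 3. □

### 4.3 Comparison of the bounds

The construction in Section 3.3 uses a different second DC component for almost every objective. The next observation shows that a single common component would not suffice.

**Proposition 4.5.** *If $q_1=\dots=q_k=q$, then $2\cdot1.62^k+2n+1$ calls suffice for every tolerance.*

*Proof.* One call gives $P=\operatorname{conv}\{\nabla p_i(x)\mid i\in I\}$, and

$$\max_i\varphi_i(d)=\max_{\xi\in P}\xi^Td-q'(x;d).$$

By Theorem 2.1 (iii), $P$ is an intersection of at most $2\cdot1.62^k+2n$ supporting halfspaces. Call the oracle in the direction of each outer normal. If none of these is a common descent direction, then $\partial q(x)\subseteq P$, and no common descent direction exists. □

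We can now collect the results.

**Theorem 4.6.** *Consider the problem (1) with differentiable first DC components, $n\ge k$ and $\kappa\ge2$.*

*(i) If $L=\ln(k/\kappa^2)$ exceeds an absolute constant, then*

$$\ln Q(n,k,\kappa)=(\kappa^2-1)L+O(\kappa^2\ln L).$$

*In particular, for fixed $\kappa$, $Q$ equals $k^{\kappa^2-1}$ up to factors polylogarithmic in $k$.*

*(ii) If $k\to\infty$, $\kappa^2/k\to\infty$ and $n+\ln\kappa=2^{o(k)}$, then $Q(n,k,\kappa)=2^{(1+o(1))k}$.*

*(iii) If $k\to\infty$ and $n+\ln\kappa=2^{o(k)}$, then*

$$\ln Q(n,k,\kappa)=\Theta\big(\min\{k,\ \kappa^2\ln(2+k/\kappa^2)\}\big).$$

*Proof.* Part (i) follows from Theorems 3.3 and 4.1, and part (ii) from Theorems 3.6 and 4.4.

For (iii), fix a large constant $L_1$ such that (i) gives $\ln Q=\Theta(\kappa^2L)$ for $L\ge L_1$. This settles the case $\kappa^2\le ke^{-L_1}$. For larger $\kappa$, the minimum in (iii) is of order $k$. Monotonicity in $\kappa$ then gives $\ln Q=\Omega(k)$, and Theorem 4.4 gives $\ln Q=O(k)$. □

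## 5 Conclusions

We have determined the oracle cost of strengthening the stopping procedure of MDBDC to directional Pareto stationarity, for objectives with differentiable first DC components. The behaviour changes at the tolerance $\delta\approx K/\sqrt k$. Well above it, subgradient information does not improve the leading exponent of blind random search. Well below it, examining all subsets of the objectives is optimal up to a factor $2^{o(k)}$, in the parameter range of Theorem 4.6.

The lower bounds apply to the full problem class of [16], since that class contains the problems (6). The upper bounds use the differentiability of the first components and count only oracle calls, not arithmetic operations. When $\kappa^2$ is proportional to $k$, we obtain $\ln Q=\Theta(k)$, but the leading constant in this window remains open.
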